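# Deterministic Approximation of Batch Value of Perfect Information: A Golden-Ratio Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch value of perfect information (BVPI) in a game tree is NP-hard to compute, but Shperberg, Shimony and Felner approximate it deterministically by trimming distributions to a small support. We determine how far this can be taken. Consider trees of MIN, MAX and CHANCE nodes with $n$ independent leaves, utilities in $[0,1]$, and a sufficiently small additive error $\epsilon$. Let

$$M=\min\Big\{1/\epsilon,\ \sqrt{n^{\kappa}/\epsilon}\Big\},\qquad \kappa=\log_2(\sqrt5-1)\approx0.306 .$$

We prove that a deterministic algorithm needs $\Omega(nM)$ *probes* in the worst case, where a probe is any yes/no question about the distribution of one leaf. A new trimming operator matches this bound on all trees, up to logarithmic factors. For trees of height $n^{o(1)}$ whose leaf distributions are stored as sorted arrays with prefix sums, we also match it in arithmetic operations, up to a subpolynomial factor. Randomized trimming removes the factor $n^{\kappa/2}$.

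## 1 INTRODUCTION

A search algorithm that chooses leaves to examine by their value of information must first evaluate that quantity. For a batch of leaves in a game tree, [Shperberg *et al.*, 2017] show that exact evaluation is NP-hard. Their Theorem 2 gives a deterministic additive approximation in polynomial time. It propagates utility distributions toward the root, while a TRIM operator limits their support to a number of values polynomial in the tree size and $1/\epsilon$. Continuous leaves are discretized in the same way.

This leaves open how small the supports can be, and whether a different method could use much less information about the leaves. NP-hardness answers neither question. We answer both up to logarithmic factors, without complexity assumptions. When $\epsilon\le n^{-\kappa}$, the answer is about $n^{0.153}/\sqrt\epsilon$ values per leaf.

First, we construct trees of logarithmic height on which every deterministic algorithm makes $\Omega(nM)$ probes (Section 3). Since probes are arbitrary, the bound covers any finite encoding of the individual leaves, such as histograms, moments or quantiles.

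Second, we show that no tree is substantially harder (Section 4). The main tool is a bound on how mean-preserving errors combine in expecti-mini-max trees of any shape. It also yields a randomized operator that keeps $O(\epsilon^{-1/2}\log^2n)$ values per leaf.

Finally, we give an almost linear-time deterministic approximate convolution for CHANCE nodes (Section 5). For shallow trees with leaves stored as sorted arrays with prefix sums, it turns the matching probe bound into a nearly matching running time.

## 2 BACKGROUND

We need three ingredients: the definition of BVPI, support reduction, and amplification by Boolean formulas.

### 2.1 BATCH VALUE OF PERFECT INFORMATION

A game tree $T$ has $n\ge2$ leaves with independent utilities in $[0,1]$. For a set $S$ of leaves, the random value $U_S(v)$ of a leaf $v$ is its utility if $v\in S$, and its mean otherwise. MAX, MIN and CHANCE nodes take the maximum, the minimum and a fixed weighted average of their children.

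The root $r$ is a MAX node. Its child $\alpha$ is the move that is best when nothing is measured, and is supplied with the input. We group the other moves under a MAX node $\beta$. Following [Shperberg *et al.*, 2017],

$$BVPI(S)=E\big[(U_S(\beta)-U_S(\alpha))^+\big]=E[U_S(r)]-E[U_S(\alpha)]. \tag{1}$$

We take $T$ to be binary, with positive chance weights. Splitting larger nodes preserves $n$ and multiplies the height by $O(\log n)$.

### 2.2 TRIMMING DISTRIBUTIONS

We identify a distribution with its CDF, and call its support points *atoms*. Trimming with a Kolmogorov-distance guarantee was developed for MAX-SUM trees in [Cohen *et al.*, 2015]. Wasserstein guarantees appear in [Shperberg *et al.*, 2017] and, for other propagation problems, in [Figueiredo *et al.*, 2025]. Both distances require $\Omega(1/\epsilon)$ atoms even for one uniform variable. Relative approximation of the CDF of a sum is a separate line of work [Li and Shi, 2013; Jin *et al.*, 2026].

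We instead approximate the convex function

$$\Psi_F(t)=\int_{-\infty}^tF(x)\,dx=E[(t-X)^+],\qquad X\sim F.$$

It is classical that $k$ linear pieces approximate such a function within $O(k^{-2})$; see [Rote, 1992]. Replacing groups of values by their means, with smaller groups in the tails, is also the idea of the t-digest [Dunning and Ertl, 2019]. Our concern is how these errors combine in a tree.

We will use the following **rounding fact**. Round the atoms and cumulative probabilities of each leaf to a grid of spacing at most $\epsilon/(2n)$. Each leaf moves by at most $\epsilon/n$ in Wasserstein distance. The integrand in Eq. 1 is 1-Lipschitz in each leaf, so the BVPI moves by at most $\epsilon$. Thus $O(\log(n/\epsilon))$ bits per atom suffice.

### 2.3 AMPLIFICATION

Let $\varphi=(1+\sqrt5)/2$ and $\psi=1/\varphi$, so that $\psi+\psi^2=1$. Alternating binary MIN-MAX trees have an unstable fixed point at winning probability $\psi$ or $\psi^2$ [Pearl, 1980]. [Valiant, 1984] used it to amplify small differences in probability, and [Boppana, 1985] proved the rate optimal for monotone read-once formulas.

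Set $\gamma=\log_\varphi2\approx1.4404$. Then $\kappa=1-1/\gamma$ and $2^\kappa=2\psi$. Let $H$ be binary entropy, with natural logarithms.

**Lemma 1** (Boppana). *For $x,y\in[0,1]$, $\ (yH(x))^\gamma+(xH(y))^\gamma\le H(xy)^\gamma$.*

The original proof was computer assisted. The appendix derives the lemma from its case $x=y$, which has a short proof in [Boppana, 2023].

## 3 THE LOWER BOUND

The algorithm is given the tree, its chance weights, $S$, $\alpha$ and $\epsilon$. It learns the leaf distributions through adaptively chosen probes, and all other computation is free. A probe concerns a leaf's *distribution*, whereas a measurement reveals its utility.

**Theorem 1.** *For every $n\ge5$ and $0<\epsilon\le1/30000$, there is a tree with $n$ leaves and height $O(\log n)$ on which every deterministic algorithm that approximates $BVPI(S)$ within $\epsilon$ makes $\Omega(nM)$ probes in the worst case. Here $S$ is the set of all leaves, and each leaf has $O(M)$ atoms.*

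The construction hides bits in distributions of equal mean.

**Example 1.** *Encode bit 0 by the uniform distribution on $\{0,3\}$, and bit 1 by the uniform distribution on $\{1,2\}$. Draw independently from the encodings of two bits. The first draw exceeds the second with probability $1/4$ if the bits agree, and $1/2$ if they differ.*

**Proof of Theorem 1:** Let $N=2^g$ be the largest power of two with $3N+2\le n$, and put

$$m=\Big\lfloor\min\Big\{\frac1{3000\epsilon},\ \sqrt{\frac{N^\kappa}{3000\epsilon}}\Big\}\Big\rfloor .$$

Then $m\ge3$, $m=\Theta(M)$ and $N=\Theta(n)$.

*Gadgets.* For $x\in\{0,1\}^m$, let $A_x$ be uniform on the $2m$ integers $4i+x_i$ and $4i+3-x_i$, where $0\le i<m$. If $x$ and $y$ have Hamming distance $d$, Example 1 gives, for independent draws,

$$P(A_x>A_y)=\frac{2m-1}{4m}+\frac d{4m^2}.$$

A gadget is a MIN node with two children. One is a fair CHANCE node over leaves distributed as $A_x/(4m)$ and $1-A_y/(4m)$. The other is a leaf that equals 1 with probability $\theta=4m\psi^2/(2m-1)\in(3/4,1)$, and 0 otherwise.

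Call a value *high* if it is at least $\frac12+\frac1{8m}$. A gadget's value is either high or at most $\frac12$, and

$$P(\text{high})=\psi^2+\frac{\theta d}{4m^2}. \tag{2}$$

*The tree.* Put $N$ gadgets under a complete binary tree whose levels alternate, with MAX directly above the gadgets. Call its root $z$. Let $\beta$ be the MIN of $z$ and the constant $\frac12+\frac1{8m}$. Let $\alpha$ be the constant $\frac12+\frac1{16m}$, expanded into a balanced tree of equal constants so that there are $n$ leaves in total.

Without measurements every gadget has value $\frac12$, so $\alpha$ is the unique best move. With all leaves measured,

$$BVPI(S)=\frac{P(z\text{ is high})}{16m}. \tag{3}$$

An input $I(x,y)$ is specified by $x,y\in\{0,1\}^{Nm}$, with one block of each string per gadget. On $I(x,x)$, nodes at an even height above the gadgets are high with probability $\psi^2$, and nodes at an odd height with probability $\psi$. Call these the *base probabilities*.

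*The gap.* Suppose that $x$ and $y$ differ in at least $Nm/4$ positions, of which $d_j$ belong to gadget $j$. Set

$$\sigma=\tfrac1{10}\min\{1/m,N^{-\kappa}\},\qquad \delta_j=\sigma d_j/m\le\sigma .$$

By Eq. 2, gadget $j$ exceeds its base probability by at least $\delta_j$.

Let $b_i=(2\psi)^i\sigma$ and $c_i=\prod_{l<i}(1-b_l)$. We claim that a node at height $i$ exceeds its base probability by at least $c_i\psi^i\sum_j\delta_j$, where the sum is over the gadgets below it. Note that this amount is at most $b_i$.

If two children exceed their base probabilities by $a$ and $a'$, their parent exceeds its own by $\psi(a+a')\pm aa'$. For $0\le a,a'\le b_i$ we have $aa'\le b_i(a+a')/2$, so the excess is at least $(1-b_i)\psi(a+a')$. The parent's probability is monotone in those of its children, and the claim follows by induction.

Since $b_g=N^\kappa\sigma\le\frac1{10}$, we have $\sum_{i<g}b_i\le b_g/(2\psi-1)<\frac12$, and so $c_g\ge\frac12$. The excess at $z$ is therefore at least $N^\kappa\sigma/8$. By Eq. 3, the BVPI on $I(x,y)$ exceeds that on $I(x,x)$ by at least

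$$\frac1{1280}\min\Big\{\frac{N^\kappa}{m^2},\frac1m\Big\}>2\epsilon. \tag{4}$$

*Counting.* We finish with the rectangle argument of communication complexity [Kushilevitz and Nisan, 1997]. Each answer depends only on $x$ or only on $y$. Hence, if $I(x,x)$ and $I(y,y)$ produce the same sequence of answers, so does $I(x,y)$. By Eq. 4, such strings $x,y$ differ in fewer than $Nm/4$ positions.

By Hoeffding's inequality, a Hamming ball of this radius contains at most a fraction $e^{-Nm/8}$ of all strings. There are thus at least $e^{Nm/8}$ answer sequences, and some input requires at least $Nm/8$ probes. □

In particular, a bottom-up algorithm in which each leaf sends $b$ bits to its parent needs $b=\Omega(M)$. Allowing real-valued atoms saves at most a logarithm.

**Corollary 1.** *Let $n\ge5$ and $\epsilon\le10^{-5}$. Suppose a deterministic rule replaces each leaf distribution by one with at most $k$ atoms in $[0,1]$, without seeing the other leaf distributions, and always preserves the BVPI within $\epsilon$. Then $k=\Omega(M/\log(n/\epsilon))$.*

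**Proof:** Probe the bits of the rounded replacements, and apply Theorem 1 with error $2\epsilon$. □

## 4 A MATCHING TRIM OPERATOR

Boppana's bound concerns a single threshold in a Boolean formula. In an expecti-mini-max tree, every MIN or MAX ancestor of a leaf compares against its own random threshold, and there may be $n-1$ such ancestors. We show that all these comparisons together cost only a factor $O(\log^2n)$.

### 4.1 HOW ERRORS COMBINE

Put $\rho(q)=H(q)+1/n$ and $L=3\ln^2(n+1)+3$. The function $\rho$ is concave, and $\rho(q)\ge\min\{q,1-q\}+1/n$. All distributions below have bounded support.

**Lemma 2.** *Consider a tree with at most $n$ leaves, with distributions $F_\ell$. For each leaf $\ell$, let $G_\ell,G'_\ell$ be distributions of equal mean such that*

$$|\Psi_{G'_\ell}(t)-\Psi_{G_\ell}(t)|\le\eta\,\rho(F_\ell(t))\quad\text{for all }t.$$

*Let $\Delta_\ell$ be the change in the expected root value when leaf $\ell$ switches from $G_\ell$ to $G'_\ell$, while each other leaf $j$ has distribution $F_j$. Then $\|\Delta\|_\gamma\le L\eta$.*

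**Proof:** Convolve all the distributions with one smooth density supported in $[-\tau,\tau]$. The hypothesis survives by Jensen's inequality, and each $\Delta_\ell$ changes by at most $2\tau$. Letting $\tau\to0$ at the end, we may assume that all CDFs are smooth.

Let $U_v$ and $F_v$ be the value and CDF of node $v$ under the leaf distributions $F_\ell$. Write $u$ for the parent of $v$ and $\bar v$ for its sibling. If $u$ is a MAX node, put $q_v=F_{\bar v}$. If it is a MIN node, put $q_v=1-F_{\bar v}$. In both cases

$$dF_u=q_v\,dF_v+q_{\bar v}\,dF_{\bar v}. \tag{5}$$

If $u$ is a CHANCE node, write $p_v$ for the weight of $v$.

Let $w_v(x)\in[0,1]$ be the derivative in $x$ of the expected root value when $U_v$ is set to $x$. Then $w_r=1$, and

$$w_v(x)=\begin{cases}q_v(x)\,w_u(x)&u\text{ is MIN or MAX},\\ p_v\,E\,w_u(p_vx+p_{\bar v}U_{\bar v})&u\text{ is CHANCE}.\end{cases} \tag{6}$$

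With the other leaves fixed, the root value as a function of one leaf is constant, then linear with slope at most 1, then constant. Some of these pieces may be absent. Averaging over the other leaves gives $\int|w'_\ell|\le2$.

The means agree, so $\Psi_{G'_\ell}-\Psi_{G_\ell}$ has compact support. Two integrations by parts give $\Delta_\ell=\int(\Psi_{G'_\ell}-\Psi_{G_\ell})\,w'_\ell$. Therefore

$$|\Delta_\ell|\le\eta\,(\Lambda_\ell+2/n),\qquad\text{where }\Lambda_\ell=\int H(F_\ell(t))\,|w'_\ell(t)|\,dt .$$

It suffices to prove $\|\Lambda\|_\gamma\le L-2$.

*Step 1: one threshold.* We define nonnegative vectors $I_v(t)$, indexed by leaves and zero outside the subtree of $v$. At a leaf $\ell$, the only entry is $H(F_\ell(t))$. At an internal node $u$, summing over its two children $v$, set

$$I_u(t)=\begin{cases}\sum_v q_v(t)\,I_v(t)&u\text{ is MIN or MAX},\\ \sum_v p_v\,E\,I_v\big((t-p_{\bar v}U_{\bar v})/p_v\big)&u\text{ is CHANCE}.\end{cases}$$

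By induction,

$$\|I_v(t)\|_\gamma\le H(F_v(t)). \tag{7}$$

At a MAX node this is Lemma 1, because the two summands have disjoint supports. At a MIN node, also use $H(q)=H(1-q)$. At a CHANCE node, use the triangle inequality, concavity of $H$, and the identity $E\,F_v((t-p_{\bar v}U_{\bar v})/p_v)=F_u(t)$.

*Step 2: moving toward the root.* For a leaf $\ell$ in the subtree of $v$, let $\Lambda_{\ell,v}=\int (I_v)_\ell\,|w'_v|$. Thus $\Lambda_{\ell,\ell}=\Lambda_\ell$ and $\Lambda_{\ell,r}=0$.

If $u$ is a CHANCE node, then $|w'_v(x)|\le p_v^2\,E|w'_u(p_vx+p_{\bar v}U_{\bar v})|$, and a change of variable gives $\Lambda_{\ell,v}\le\Lambda_{\ell,u}$. Otherwise $|w'_v|\le q_v|w'_u|+w_uF'_{\bar v}$, so

$$\Lambda_{\ell,v}\le\Lambda_{\ell,u}+\int(I_v)_\ell\,w_u\,dF_{\bar v}.$$

Let $V$ be the set of children of MIN and MAX nodes. Summing along the path from each leaf gives $\Lambda\le\sum_{v\in V}\int I_v\,w_u\,dF_{\bar v}$ in every coordinate. Now apply Eq. 7, note that $H(F_v)=H(q_{\bar v})$, and exchange the names of siblings:

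$$\|\Lambda\|_\gamma\le\sum_{v\in V}\int H(q_v)\,w_u\,dF_v. \tag{8}$$

*Step 3: summing over comparisons.* Let $\chi(q)=q\ln(1/q)$. For all $q\in[0,1]$,

$$H(q)\le q/n+3\ln(n+1)\,\chi(q). \tag{9}$$

For $q\le\frac12$, this follows from $\chi(1-q)\le q\le\chi(q)/\ln2$. For $q\ge\frac12$, combine Gibbs' inequality $H(q)\le q\ln(1+1/n)+(1-q)\ln(n+1)$ with $1-q\le2\chi(q)$.

Define $\pi_v=\int w_v\,dF_v$ and $J_v=\int\chi(w_v)\,dF_v$. Eqs. 5 and 6 give $\pi_u=\pi_v+\pi_{\bar v}$ at every internal node. Hence $\sum_\ell\pi_\ell=1$ and $\sum_{v\in V}\pi_v\le n$. The term $q/n$ of Eq. 9 therefore contributes at most 1 to Eq. 8.

For the other term, use $\chi(ab)=a\chi(b)+b\chi(a)$. At a MIN or MAX node this gives

$$J_v+J_{\bar v}-J_u=\int\chi(q_v)\,w_u\,dF_v+\int\chi(q_{\bar v})\,w_u\,dF_{\bar v}.$$

At a CHANCE node, the same identity and concavity of $\chi$ give $J_v\ge p_vJ_u$, so $J_v+J_{\bar v}-J_u\ge0$. Sum over all internal nodes. Since $J_r=0$,

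$$\sum_{v\in V}\int\chi(q_v)\,w_u\,dF_v\le\sum_\ell J_\ell\le\sum_\ell\chi(\pi_\ell)\le\ln n .$$

Thus $\|\Lambda\|_\gamma\le1+3\ln(n+1)\ln n\le L-2$. □

Call $F$ and $G$ **$\eta$-close** if they have equal means and, for all $t$,

$$|\Psi_F(t)-\Psi_G(t)|\le\eta\min\{\rho(F(t)),\rho(G(t))\}.$$

**Lemma 3.** *In a tree with at most $n$ leaves, replacing every leaf distribution by an $\eta$-close one changes the expected root value by at most $Ln^\kappa\eta$.*

**Proof:** Move all leaves together along the mixtures $(1-\lambda)F_\ell+\lambda G_\ell$, for $0\le\lambda\le1$. By concavity of $\rho$, Lemma 2 applies at each $\lambda$ to the switches from $F_\ell$ to $G_\ell$. The expected root value is multilinear in the leaf distributions, so its derivative in $\lambda$ is $\sum_\ell\Delta_\ell$. By Hölder's inequality, $\|\Delta\|_1\le n^{1-1/\gamma}\|\Delta\|_\gamma\le Ln^\kappa\eta$. □

### 4.2 TRIMMING TO CONDITIONAL MEANS

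Algorithm 1 divides the quantiles of $F$ into *cells* that are small in both probability and utility range. Here $F^{-1}(q)=\inf\{t:F(t)\ge q\}$.

**Algorithm 1: Mean-preserving TRIM**

```
1 function MeanTrim(F, k):
2     C ← { ((1+1/k)^i − 1)/n : i ≥ 0 } ∩ [0, 1/2]
3     C ← C ∪ {1/2} ∪ {1 − q : q ∈ C} ∪ {F(j/k) : 0 ≤ j ≤ k}
4     foreach pair a < b of consecutive points of C do
5         output an atom of probability b − a,
              located at the average of F⁻¹ over (a, b]
```

There are $O(k\log n)$ cells. By construction, each cell $(a,b]$ satisfies $b-a\le\rho(q)/k$ for all $q\in[a,b]$. Its *span*, the smallest closed interval containing $F^{-1}((a,b])$, has length at most $1/k$.

**Lemma 4.** *Let $G$ and $G'$ each be obtained from $F$ by redistributing the mass of every cell within its span, preserving the cell's mean. Then $G$ and $G'$ are $k^{-2}$-close. In particular, $F$ and MeanTrim$(F,k)$ are $k^{-2}$-close.*

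**Proof:** A cell contributes equally to $\Psi_G(t)$ and $\Psi_{G'}(t)$ unless $t$ is interior to its span. This happens for at most one cell $(a,b]$. Its two contributions then lie in $[0,(b-a)/k]$, while $G(t)$ and $G'(t)$ lie in $[a,b]$. □

**Theorem 2.** *Given only $n$ and $\epsilon\in(0,1)$, each leaf distribution can be deterministically replaced by one with $O(M\log^2n)$ atoms, so that $BVPI(S)$ changes by at most $\epsilon$ for every $n$-leaf tree and every $S$. Consequently, $O(nM\log^2n\,\log(n/\epsilon))$ nonadaptive probes suffice to approximate the BVPI within $\epsilon$.*

**Proof:** If $M=1/\epsilon$, round all utilities down to multiples of $\epsilon/2$. Each term of Eq. 1 moves by at most $\epsilon/2$.

Otherwise, apply Algorithm 1 with $k=\lceil\sqrt{2Ln^\kappa/\epsilon}\,\rceil$. Unmeasured leaves keep their means. By Lemmas 3 and 4, each term of Eq. 1 again moves by at most $\epsilon/2$. The probe bound follows from the rounding fact, after halving $\epsilon$. □

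### 4.3 RANDOMIZED TRIMMING

The factor $n^\kappa$ entered when we passed from the $\gamma$-norm to the 1-norm. Independent unbiased errors are governed by the 2-norm, and $\gamma<2$.

**Theorem 3.** *Each leaf distribution can be independently replaced by a random one with $O(\epsilon^{-1/2}\log^2n)$ atoms, so that for each fixed $n$-leaf tree and set $S$, the BVPI changes by at most $\epsilon$ with probability at least $3/4$.*

**Proof:** Use the cells of Algorithm 1 with $k=\lceil2\sqrt{L/\epsilon}\,\rceil$. Any distribution on an interval is a mixture of distributions on that interval with the same mean and at most two atoms. (This is the standard decomposition used in Skorokhod embedding.) Replace each cell by a random component of its mixture, and call the resulting leaf distributions $G_\ell$.

Let $W$ be either term of Eq. 1, computed from the $G_\ell$. It is unbiased, by multilinearity. The Efron–Stein inequality [Steele, 1986] gives $\mathrm{Var}\,W\le\frac12E\sum_\ell\Delta_\ell^2$, where $\Delta_\ell$ is the effect of independently redrawing $G_\ell$. Lemma 4 lets us apply Lemma 2 with $F_\ell=G_\ell$, treating unmeasured leaves as constants. Hence

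$$\|\Delta\|_2\le\|\Delta\|_\gamma\le L/k^2\le\epsilon/4 .$$

The BVPI estimate has standard deviation at most $\epsilon/2$, and Chebyshev's inequality completes the proof. □

## 5 MATCHING THE BOUND IN RUNNING TIME

Suppose that each leaf is stored as a sorted array of at most $B$ atoms, with prefix sums of probability and of probability times value. Each cell of Algorithm 1 then costs $O(1)$ binary searches. We count exact arithmetic operations and comparisons.

On the inputs of Theorem 1, every input-dependent array entry is a multiple of $1/(8m^2)$ in $[0,1]$, so reading it amounts to $O(\log m)$ probes. Deterministic algorithms therefore need $\Omega(nM/\log(1/\epsilon))$ operations.

**Theorem 4.** *With this representation, $BVPI(S)$ in a binary tree of height $h$ can be deterministically approximated within $\epsilon$ using $h\,nM\,(n/\epsilon)^{o(1)}\log(2B)$ operations.*

The difficulty is at CHANCE nodes, where exact convolution would square the number of atoms. We avoid it in three steps. Throughout, $K\ge2$ is a power of two. The first step builds a modulus from small primes, following an idea in [Chan and Lewenstein, 2015].

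**Lemma 5.** *Let $a,b$ be nonnegative vectors indexed by $\{0,\dots,K^2\}$, each with sum at most 1 and given as a list of at most $K$ nonzero entries. Any $K$ entries of the convolution $a*b$ can be deterministically estimated within $1/K$ in $K^{1+o(1)}$ operations.*

**Proof:** For a modulus $Q$, let $e_Q(z)$ be the sum of the entries of $a*b$ at indices congruent to $z$. Folding the vectors and applying an FFT gives all these sums in $O(K+Q\log(2Q))$ operations. The excess $x_Q(z)=e_Q(z)-(a*b)(z)$ lies in $[0,1]$. We may assume that all requested indices are in $[0,2K^2]$.

Let $D=2^{\lceil\sqrt{\log_2K}\rceil}$, and take as a pool the first $D\log_2(2K^2)$ primes. A nonzero difference of indices is divisible by at most a fraction $1/D$ of the pool. Hence the average of $x_{Qp}(z)$ over primes $p$ in the pool is at most $x_Q(z)/D$.

Start with $Q=1$. Repeatedly multiply $Q$ by the pool prime that minimizes the sum of $e_{Qp}(z)$ over the requested indices. This prime also minimizes their total excess. After $\lceil\log_D4K\rceil$ steps, the average excess is at most $1/(4K)$. At least half of the indices then have excess at most $1/(2K)$.

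Accept the estimate $e_Q(z)$ if $e_Q(z)-\min_pe_{Qp}(z)\le1/(2K)$. The left side lies between $x_Q(z)/2$ and $x_Q(z)$. So at least half of the indices are accepted, each with error at most $1/K$. Restart on the remaining indices.

There are $O(\log K)$ rounds. Each pool prime is at most $D(\log K)^{O(1)}$, so every modulus is at most $4KD^2(\log K)^{O(\sqrt{\log K})}=K^{1+o(1)}$. □

**Lemma 6.** *Let $X,Y$ be independent, with at most $K$ atoms each, and let $Z=X+Y$ have range of length at most 1. In $K^{1+o(1)}$ operations we can deterministically find a distribution $G$ on $[\min Z,\max Z]$, with mean $E[Z]$, such that $|\Psi_G-\Psi_Z|\le240/K^2$.*

**Proof:** Constant $Z$ is trivial. Otherwise, translate and rescale so that $\min X=\min Y=0$ and $\max Z=1$. Undoing the rescaling cannot increase the error. Write $\Psi=\Psi_Z$.

*Evaluating $\Psi$ at $K$ points.* For $t\in[0,1]$ and atoms $x,y$, let

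$$s_j=\lfloor2^jt\rfloor-\lfloor2^jx\rfloor-\lfloor2^jy\rfloor .$$

With braces denoting fractional parts,

$$t-x-y=2^{-j}\big(s_j+\{2^jt\}-\{2^jx\}-\{2^jy\}\big). \tag{10}$$

We have $s_0\le1$ and $s_j=2s_{j-1}+t_j-x_j-y_j$, where $t_j,x_j,y_j$ are the $j$th binary digits. Once $s_j\ge2$, this remains true at all later levels.

Say that the pair $(x,y)$ *settles* at the first level $j$ with $s_j\ge2$. This happens exactly when $s_{j-1}=1$ and $x_j+y_j\le t_j$. In that case $s_j\le3$ and $t-x-y>0$. Pairs that have not settled by level $2\log_2K$ satisfy $t-x-y<2/K^2$, so ignoring them changes $\Psi(t)$ by at most $2/K^2$.

Fix a level $j$ and one of the at most three admissible digit pairs $(x_j,y_j)$. By Eq. 10, the pairs settling in this way contribute

$$2^{-j}\big((s_j+\{2^jt\})\,C_0-C_1-C_2\big)$$

to $\Psi(t)$. Here $C_0,C_1,C_2$ are the entries at index $\lfloor2^{j-1}t\rfloor-1$ of three convolutions. For $C_0$, place each atom $x$ having the prescribed digit at index $\lfloor2^{j-1}x\rfloor$, weighted by its probability, and do the same for $y$. For $C_1$, multiply the first weights by $\{2^jx\}$. For $C_2$, multiply the second weights by $\{2^jy\}$. These vectors do not depend on $t$.

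Use an exact FFT when $2^j\le K$, and Lemma 5 otherwise. The total error is at most

$$\frac2{K^2}+\sum_{2^j>K}\frac{18\cdot2^{-j}}K\le\frac{20}{K^2}.$$

Adding $20/K^2$ gives estimates with $\Psi\le\tilde\Psi\le\Psi+\xi$, where $\xi=40/K^2$. At the endpoints we use the exact values $\Psi(0)=0$ and $\Psi(1)=1-E[Z]$.

*Recovering a distribution.* Starting from $[0,1]$, bisect an interval $[a,b]$ whenever

$$\tilde\Psi(a)+\tilde\Psi(b)-2\tilde\Psi\big(\tfrac{a+b}2\big)>3\xi .$$

A bisected interval of length $\lambda$ has true second difference greater than $\xi$, so $P(a<Z\le b)>2\xi/\lambda$. At most $\min\{1/\lambda,\lambda/(2\xi)\}<K/2$ intervals of that length are bisected. The process thus has $O(\log K)$ rounds, with at most $K$ evaluations in each.

On a final interval, the true second difference is at most $5\xi$. The gap between the chord and $\Psi$ is concave and nonnegative, so it is at most twice its midpoint value, hence at most $5\xi$.

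Let $\Psi^*$ be the lower convex envelope of the evaluated points. Then $\Psi\le\Psi^*\le\Psi+6\xi$, with $\Psi^*=\Psi$ at 0 and 1. Its slopes consequently lie in $[0,1]$. They define the CDF of a distribution on $[0,1]$ with mean $1-\Psi^*(1)=E[Z]$. □

**Lemma 7.** *Let $X,Y$ be independent, with $O(k\log n)$ atoms each and $X+Y\in[0,1]$. A distribution on $[0,1]$ that is $k^{-2}$-close to that of $X+Y$ can be deterministically found in $(k\log n)^{1+o(1)}\log^2n$ operations.*

**Proof:** Cut each variable into blocks at the quantiles $2^{-i}$ and $1-2^{-i}$, for $1\le i\le\lceil\log_2n\rceil$. The two outermost blocks have mass at most $1/n$ each. Every other block has at least its own mass on each side of it. Apply Lemma 6 to each pair of conditional block distributions, and mix the results.

A pair with masses $\mu,\nu$ contributes error at most $240\mu\nu/K^2$ at $t$. It contributes none unless $t$ is interior to the range of its sum, so assume that it is.

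If either block is outermost, then $\mu\nu\le1/n$. Otherwise, the pairs of two lower blocks have total mass at least $\mu\nu$ and lie below $t$. Likewise, the pairs of two higher blocks have total mass at least $\mu\nu$ and lie above $t$. Both statements hold before and after approximation.

In either case, $\rho\ge\mu\nu$ at both the exact and the approximate CDF value. Summing over pairs, the result is $O(\log^2n/K^2)$-close. Take $K=\Theta(k\log n)$ sufficiently large. □

**Proof of Theorem 4:** If $M=1/\epsilon$, round the leaf values, and both weighted summands at each CHANCE node, down to multiples of $\epsilon/(4h+2)$. Each term of Eq. 1 moves by at most $\epsilon/2$. Using FFTs, each node takes time nearly linear in $h/\epsilon$.

Otherwise, put $k=\lceil2\sqrt{(h+1)Ln^\kappa/\epsilon}\,\rceil$ and work bottom up, with unmeasured leaves as constants. Combine the children exactly at MIN and MAX nodes, and by Lemma 7 at CHANCE nodes. Apply Algorithm 1 at every node. This takes $nk\,(n/\epsilon)^{o(1)}\log(2B)$ operations.

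To bound the error, introduce the approximations one depth at a time, starting with the deepest. Cutting the tree at the current depth leaves at most $n$ independent leaves. Each undergoes at most two $k^{-2}$-close replacements. By Lemma 3, each term of Eq. 1 moves in total by at most $2(h+1)Ln^\kappa/k^2\le\epsilon/2$. □

## 6 CONCLUSION

Up to logarithmic factors, deterministic approximation of the BVPI requires $\min\{1/\epsilon,\,n^{\kappa/2}/\sqrt\epsilon\}$ probes per leaf in the worst case, and this many suffice. One layer of CHANCE nodes below a Valiant amplifier already attains the bound. No arrangement of further nodes raises the exponent.

Several questions remain. Our lower bound uses leaves with $\Theta(M)$ atoms, so it does not determine the running time for two-valued leaves. Theorem 4 depends on the height although the probe bound does not, and we do not know whether this is necessary. Finally, Theorem 3 separates randomized from deterministic algorithms, but we have not shown that the resulting randomized probe bound is optimal.

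## APPENDIX: PROOF OF LEMMA 1

We use the inequality $H(x^2)\ge\varphi xH(x)$ for $x\in[0,1]$ [Boppana, 2023]. Put $x=e^{-s}$, and define

$$g(s)=H(x)/x,\qquad G=g^\gamma,\qquad f(s)=\ln(G(s)/s).$$

The cited inequality says that $G(2s)\ge2G(s)$, or equivalently $f(2s)\ge f(s)$. By continuity and symmetry, it suffices to show $G(s)+G(t)\le G(s+t)$ for $0<s\le t$.

The function

$$R(x)=\frac{H(x)}{\ln x\,\ln(1-x)}=\int_0^1\big(x^z+(1-x)^z\big)\,dz$$

is concave and symmetric about $\frac12$, where it equals $1/\ln2$. Differentiation gives

$$g/g'=sR,\qquad sf'=\gamma/R-1,\qquad G'=(\gamma/R)\,e^f .$$

Let $a=\ln\varphi$. Since $R(\psi)=R(\psi^2)<1.436<\gamma$, the function $f$ increases on $(0,a]$ and on $[2a,\infty)$. Everywhere $\gamma/R\ge\gamma\ln2>0.99842$, so both $sf'$ and $\ln(\gamma/R)$ exceed $-0.0016$. We also need four values, each correct within $10^{-5}$:

| $s$ | $1/3$ | $a$ | $\ln2$ | $1$ |
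|---|---|---|---|---|
| $f(s)$ | 0.83380 | 0.83699 | 0.83700 | 0.83713 |

*Case 1: $s\le1/3$.* For $z\in[s,a]$, we have $\ln G'(z)\ge f(z)\ge f(s)$. For $z\ge a$,

$$\ln G'(z)\ge f(a)-0.0016(1+\ln2)>f(1/3)\ge f(s).$$

Integrating $G'\ge G(s)/s$ over $[t,t+s]$ proves the claim.

*Case 2: $1/3\le s\le t\le\ln2$.* The sign of $G''(z)$ is that of $\gamma-\frac d{dz}\big(zR(e^{-z})\big)$. For $z\in[1/3,\ln2]$ and $x=e^{-z}$, we have $zx>0.23>x-\frac12\ge0$. Concavity of $R$ gives

$$\frac d{dz}\big(zR(e^{-z})\big)=R(x)+zx\,|R'(x)|\ge R(\tfrac12)>\gamma .$$

Thus $G$ is concave on this interval, and $G(s)+G(t)\le2G(\frac{s+t}2)\le G(s+t)$.

*Case 3: $s\ge1/3$ and $t\ge\ln2$.* Now $s+t>1>2a$, so $f(s+t)\ge f(1)>f(\ln2)$. On $[\ln2,\infty)$ the function $zf'(z)$ increases, so

$$f(t)\le\max\{f(\ln2),f(s+t)\}=f(s+t).$$

With $s'=\max\{s,a\}$, we also have $f(s)\le f(s')\le f(2s')\le f(s+t)$. Hence $G(s)+G(t)\le(s+t)e^{f(s+t)}=G(s+t)$. □
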